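# Vector Precoding for Gaussian MIMO Broadcast Channels: A Cavity Proof of the 1RSB Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaidel, Müller, Moustakas and de Miguel used the replica method to obtain the limiting energy penalty and output distribution of vector precoding under one-step replica symmetry breaking (1RSB). A short proof of their result is given that needs no continuation in the number of replicas. The 1RSB ansatz is stated as a property of the overlaps of Gibbs samples. A single reflection then removes one user and one eigenvalue. Its effect is carried by two Gaussian fields, which decouple after a $2\times2$ matrix inversion. Three of the four fixed point equations follow from the moments of the removed symbol. The fourth says that energy and free energy coincide at zero temperature.

## 1 Introduction

A multiple-antenna transmitter that inverts a broadcast channel pays an energy penalty. Vector precoding lowers this penalty by choosing each transmitted symbol from a set of admissible representatives [2]. Müller, Guo and Moustakas [3] analyzed the large system limit assuming replica symmetry. Zaidel, Müller, Moustakas and de Miguel [1] found that this assumption fails for lattice alphabets and derived the 1RSB solution, which is Propositions 4.1 and 4.2 of their paper.

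The derivation in [1] continues integer moments of the partition function to order zero. It uses spherical integral asymptotics [4], Laplace representations of the overlap constraints, and stationarity conditions in seven parameters. Later treatments of nonlinear precoding also rely on the replica method [5].

Rigorous results are available for the related model with real Ising spins. The high temperature phase is treated in [6], [7]. A recent preprint of OpenAI [8] gives a variational formula at every temperature, with no ansatz. Its proof combines overlap perturbations, ultrametricity and synchronization with two matching bounds, first for spectra with finitely many atoms. That is the closest rigorous work. Its theorem does not cover complex alphabets and is not used here.

In this paper the result of [1] is proved by the cavity method [9], [10]. Lemmas 3.1 and 3.2 are one-step, complex counterparts of the rotation identities and the quadratic change of measure in [8]. Building Haar matrices from reflections is classical [11], and the meaning of the fourth equation is familiar in physics [12]. The simplification comes from taking one reflection as the entire cavity step. Only two fields then appear, whatever the spectrum, and the cancellation (14) separates them.

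As in [1], the result is conditional on 1RSB. The technical assumptions, which the propositions of [1] leave unspecified, are given a precise form below. The replica continuation and self-averaging are not among them.

Section 2 fixes the model. Section 3 states the ansatz and the results at positive temperature, and Section 4 gives the main results. Section 5 discusses their scope. The proofs are in the appendices.

## 2 System Model

User $k\le K$ has a symbol $u_k$ from a finite alphabet, and may be served with any $x_k\in\mathcal B_{u_k}\subset\mathbb C$. The sets $\mathcal B_u$ are compact; Appendix B treats unbounded ones. A linear front-end $T$ gives the matrix $J=T^\dagger T$, and the energy penalty per symbol is
$$E_K=\frac1K\min_{x\in\mathcal B_{u_1}\times\dots\times\mathcal B_{u_K}}H(x),\qquad H(x)=x^\dagger Jx .$$
As in [1], $J=UDU^\dagger$ with $U$ Haar unitary and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$.

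Let $\rho$ be a compactly supported law that is not a point mass. Denote its mean by $\bar\lambda$ and the edges of its support by $\lambda_\pm$. A sequence of pairs $(D,u)$ with $K\to\infty$ is *admissible* if:

- the empirical laws of the $\lambda_i$ and the $u_k$ tend to $\rho$ and $P_U$;
- all $\lambda_i$ lie within $o(1)$ of $[\lambda_-,\lambda_+]$.

We take $(D,u)$ deterministic. Random pairs that are independent of $U$ and admissible in probability are covered by conditioning.

The $R$-transform is defined for $0<t<t_*=\int(\lambda-\lambda_-)^{-1}d\rho$ by
$$\int\frac{d\rho(\lambda)}{\lambda+\gamma(t)}=t,\qquad \gamma(t)>-\lambda_-,\qquad R(-t)=\frac1t-\gamma(t).$$
Note that $R(-t)=t^{-1}\int\lambda(\lambda+\gamma)^{-1}d\rho>\lambda_-$. Jensen's inequality gives $R(-t)<\bar\lambda$ and $R'(-t)=t^{-2}-\big(\int(\lambda+\gamma)^{-2}d\rho\big)^{-1}>0$.

## 3 Outline of the Cavity Analysis

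Fix probability measures $\nu_u$ with support $\mathcal B_u$, for instance uniform ones on finite alphabets. For $\beta>0$ put
$$Z=\int e^{-\beta H(x)}\prod_k\nu_{u_k}(dx_k),\qquad \mathcal E_K=\frac{\mathbb E\langle H\rangle}K,\qquad \mathcal F_K=-\frac{\mathbb E\log Z}{\beta K}.$$
Here $\langle\cdot\rangle$ averages over independent samples $x^1,x^2,\dots$ from the Gibbs measure.

### 3.1 The 1RSB ansatz

Let $0<m<1$. The Poisson–Dirichlet weights $(\pi_n)$ are the normalized points of a Poisson process of intensity $t^{-1-m}dt$. Each sample picks a *state* $n$ with probability $\pi_n$. Put $\mathbf P_{ab}=1$ if samples $a,b$ pick the same state, and $\mathbf P_{ab}=0$ otherwise. We use two standard facts [13, Prop. A.2], [14, Ch. 2].

**(P1)** We have $\Pr(\mathbf P_{12}=1)=1-m$. Given $\mathbf P_{12}$, sample 3 joins a state holding $j\ge1$ of the first two samples with probability $(j-m)/2$.

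**(P2)** Give the states i.i.d. marks, independent of the weights. Let $X>0$ be a function of the mark with $\mathbb EX^m<\infty$. The normalized weights $\pi_nX_n$, reordered, have the original law. Their marks are independent of them and i.i.d., with law tilted by $X^m/\mathbb EX^m$. Moreover $\mathbb E\log\sum_n\pi_nX_n=m^{-1}\log\mathbb EX^m$.

A *Parisi matrix* is an array $A=A_2\mathbf I+A_1\mathbf P+A_0\mathbf 1$, where $\mathbf 1$ is the all-ones array. Its diagonal entry is $\tau(A)=A_2+A_1+A_0$. Define a commutative product, with unit $\mathbf I$, by
$$\mathbf P^2=m\mathbf P,\qquad \mathbf P\mathbf 1=m\mathbf 1,\qquad \mathbf 1^2=0 .$$
With $\hat A=A_2+mA_1$, the coordinates $(A_2,\hat A,A_0)$ of a product $AB$ are $(A_2B_2,\ \hat A\hat B,\ \hat AB_0+A_0\hat B)$. Hence the definition
$$\varphi(A)=\varphi(A_2)\,\mathbf I+\frac{\varphi(\hat A)-\varphi(A_2)}m\,\mathbf P+\varphi'(\hat A)A_0\,\mathbf 1 \tag{1}$$
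respects sums, products and compositions of smooth functions.

**Assumption 1RSB($\beta$).** *There are $m\in(0,1)$ and Parisi matrices $Q[\varphi]$ with nonrandom coefficients, one for each continuous real function $\varphi$, such that along every admissible sequence*
$$K^{-1}x^{b\dagger}\varphi(J)x^a\longrightarrow Q[\varphi]_{ab}$$
*in law, jointly for finitely many $a,b,\varphi$. Writing*
$$Q=Q[1]=q\mathbf 1+p\mathbf P+\frac\chi\beta\mathbf I,\qquad \mu=\beta m,\qquad w=\chi+\mu p,$$
*we have $q,p,\chi>0$ and $w<t_*$.*

For $\varphi=1$ this is the ansatz of [1], with the block size $\mu/\beta$ read probabilistically. In the replica calculation the arrays for other $\varphi$ are functions of $Q$ and inherit its form. Only that form is assumed here, and none of the values. The condition $w<t_*$ says that $R(-w)$ is defined.

Put $S=\beta Q$, which has coordinates $(\chi,w,\beta q)$.

### 3.2 General results

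**Lemma 3.1.** *Under 1RSB($\beta$),*
$$\beta Q[\varphi]=\int\varphi(\lambda)\,(\lambda+\gamma(S))^{-1}d\rho(\lambda).$$

A *field with covariance* $C=C_2\mathbf I+C_1\mathbf P+C_0\mathbf 1$ is a sum $\zeta=\zeta_0+\zeta_1^n+\zeta_2$ of independent circular Gaussian vectors with covariance matrices $C_0,C_1,C_2$. The weights, $\zeta_0$, and the i.i.d. marks $\zeta_1^n$ are fixed disorder. Each sample draws its own $n$ and $\zeta_2$. We regard $C$ as a matrix whose entries are Parisi matrices.

**Lemma 3.2.** *Let $C_2\succ0$, and let $M$ be Hermitian with $\hat C^{-1}+M\succ0$. Reweighting by $e^{-\zeta^\dagger M\zeta}$ turns a field with covariance $C$ into one with covariance $(C^{-1}+M)^{-1}$. The expected logarithm of the normalizer is $-\tau\log\det(I+CM)$.*

To describe one user, let $Dy$ and $Dz$ be standard complex Gaussian measures, and set
$$\varepsilon=R(-\chi),\qquad g^2=\frac{R(-\chi)-R(-w)}\mu,\qquad f^2=qR'(-w), \tag{2}$$
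$$\ell(s)=\varepsilon|s|^2-2\operatorname{Re}\{s^*(fz+gy)\},\qquad X=\int e^{-\beta\ell(s)}\nu_u(ds),$$
with $f,g>0$. Write $[\cdot]$ for the average over $s$ under $e^{-\beta\ell}\nu_u/X$. Under $\tilde{\mathbb E}$, the pair $(u,z)$ has law $P_U\otimes Dz$, and $y$ has conditional law proportional to $X^mDy$. Finally, put $\Theta(t)=\int\log\big(t(\lambda+\gamma(t))\big)d\rho$.

**Proposition 3.3.** *Under 1RSB($\beta$), for every continuous $G$,*
$$\mathcal E_K\to\frac{\tau(SR(-S))}\beta,\qquad \mathcal F_K\to\frac{\tau\Theta(S)}\beta-\frac1\mu\,\mathbb E_{u,z}\log\int X^mDy, \tag{3}$$
$$\frac1K\sum_k\mathbb E\langle G(u_k,x_k)\rangle\to\tilde{\mathbb E}[G(u,s)]. \tag{4}$$
*The parameters satisfy*
$$\tilde{\mathbb E}[z^*s]=fw,\qquad \tilde{\mathbb E}[y^*s]=g(w+\mu q),\qquad \tilde{\mathbb E}[|s|^2]=q+p+\frac\chi\beta. \tag{5}$$

## 4 Limiting Characterization of the Precoder Output

The *1RSB ansatz* is that 1RSB($\beta$) holds along a sequence $\beta\to\infty$, and that its parameters tend to a point $(q,p,\chi,\mu)\in(0,\infty)^4$ with $w=\chi+\mu p<t_*$. In this section these letters denote the limits, written $q_1,p_1,\chi_1,\mu_1$ in [1].

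With $\varepsilon,f,g,\ell$ as in (2), let
$$\hat x=\operatorname*{argmin}_{s\in\mathcal B_u}|fz+gy-\varepsilon s|,\qquad \gimel=e^{-\mu\ell(\hat x)},$$
so that $\hat x$ minimizes $\ell$. Under $\tilde{\mathbb E}_\infty$, the pair $(u,z)$ has law $P_U\otimes Dz$, and $y$ has conditional law $\gimel\,Dy/\int\gimel\,Dy$.

**Proposition 4.1.** *Under the 1RSB ansatz, $E_K$ converges in probability to*
$$\bar E=\Big(q+p+\frac\chi\mu\Big)R(-w)-\frac\chi\mu R(-\chi)-qwR'(-w). \tag{6}$$
*The parameters solve the four equations*
$$\chi+\mu p=\frac1f\tilde{\mathbb E}_\infty\operatorname{Re}\{z^*\hat x\},\qquad \chi+\mu(q+p)=\frac1g\tilde{\mathbb E}_\infty\operatorname{Re}\{y^*\hat x\},\qquad q+p=\tilde{\mathbb E}_\infty|\hat x|^2, \tag{7}$$
$$\int_\chi^wR(-t)\,dt=\mathbb E_{u,z}\log\int\gimel\,Dy-2\chi R(-\chi)+(\mu q+2w)R(-w)-2\mu qwR'(-w). \tag{8}$$

The output distribution is found in [1] by differentiating with respect to a dummy field $h$ and exchanging limits. The corresponding hypothesis is stated explicitly here. For bounded continuous $G$, put
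$$\bar G(x)=\frac1K\sum_kG(u_k,x_k),\qquad E_K(h)=\min_x\Big(\frac{H(x)}K-h\bar G(x)\Big).$$

**Proposition 4.2.** *Suppose in addition that $\mathbb EE_K(h)$ has a limit $E(h)$ near $h=0$, differentiable at $0$. Then at the precoder output, $\bar G(x)\to\tilde{\mathbb E}_\infty G(u,\hat x)$ in probability. For discrete alphabets, indicator functions $G$ give*
$$P_{X|U}(s|u)=\iint 1\{\hat x=s\}\,\frac{\gimel}{\int\gimel\,D\tilde y}\,Dy\,Dz .$$

## 5 Concluding Remarks

Propositions 4.1 and 4.2 determine what 1RSB implies. Neither this paper nor [1] shows that 1RSB holds. Indeed, the negative entropy computed in [1, Sec. 4.3] indicates that for discrete alphabets it cannot remain exact down to zero temperature.

Proposition 3.3 requires the ansatz at one temperature only. For uniform $\nu_u$ on at most $L$ points, it evaluates both sides of the bound $\mathcal F_K-\beta^{-1}\log L\le\mathbb EE_K\le\mathcal E_K$.

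The spectrum has been assumed bounded, as it is in the theorem of [4] on which [1] relies. For zero-forcing with a Gaussian channel, this covers every load below one.

## Appendix A: Proofs for 1RSB

The letter $c$ with a subscript, and $c'$, denote positive constants independent of $K$.

### A.1 Lemma 3.1

Let $v^a=U^\dagger x^a$. Haar measure is invariant under $U\mapsto Ue^{tY}$ for anti-Hermitian $Y$, so derivatives in these directions have mean zero. By complex linearity, the same holds for the derivative $\partial$ given by $\partial v_i=v_j$ and $\partial v_j^*=-v_i^*$, which annihilates the other coordinates. It satisfies $\partial H=(\lambda_i-\lambda_j)v_i^*v_j$.

Let $a,b\in\{1,2\}$, and let $\Phi$ be a bounded continuous function of $x^{2\dagger}x^1/K$. Applying $\partial$ to $\langle\Phi\,v_i^av_j^{b*}\rangle$ gives
$$\mathbb E\Big\langle\Phi\Big(v_j^av_j^{b*}-v_i^av_i^{b*}-\beta(\lambda_i-\lambda_j)\sum_{d=1}^3\epsilon_d\,v_i^av_i^{d*}v_j^dv_j^{b*}\Big)\Big\rangle=0,\qquad \epsilon=(1,1,-2).$$
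Multiply by $\varphi(\lambda_i)/K^2$, sum over $i,j$, and let $K\to\infty$.

By (P1), each state occupied by samples 1 or 2 carries conditional expected $\epsilon$-weight $j-(j-m)=m$. The total weight is zero. Therefore
$$\mathbb E\Big(\sum_d\epsilon_dA_{ad}B_{db}\ \Big|\ \mathbf P_{12}\Big)=(AB)_{ab}$$
for Parisi matrices $A,B$. Since $p>0$, the function $\Phi$ can separate the two values of $\mathbf P_{12}$. We obtain all three entries of the identity
$$Q\int\varphi\,d\rho=Q[\varphi]+\beta Q[\lambda\varphi]\,Q-\beta Q[\varphi]\,Q[\lambda]. \tag{9}$$

If $\varphi\ge0$ on $[\lambda_-,\lambda_+]$, the array $Q[\varphi]$ is positive semidefinite. Arbitrarily many states are each sampled arbitrarily often, so its three coefficients are nonnegative. Thus $\beta Q[\varphi]=\int\varphi\,d\sigma$, where the coefficients of $\sigma$ are nonnegative measures on $[\lambda_-,\lambda_+]$. With $\Gamma=S^{-1}(\mathbf I-\beta Q[\lambda])$, equation (9) reads
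$$(\lambda+\Gamma)\,\sigma(d\lambda)=\rho(d\lambda).$$

Its second coordinate is $(\lambda+\hat\Gamma)\hat\sigma=\rho$, where $\hat\sigma\ge0$ has mass $w$. Hence $\lambda+\hat\Gamma>0$ almost everywhere under $\rho$, and $\int(\lambda+\hat\Gamma)^{-1}d\rho\le w<t_*$. This forces $\hat\Gamma>-\lambda_-$. Likewise $\Gamma_2>-\lambda_-$.

We may therefore divide by $\lambda+\Gamma$. Taking total masses gives $S=\int(\lambda+\Gamma)^{-1}d\rho$, that is, $\Gamma=\gamma(S)$. ∎

### A.2 Lemma 3.2

For $\zeta\sim\mathcal{CN}(a,\Sigma)$ and $N=(I+\Sigma M)^{-1}$, completing the square gives
$$\mathbb Ee^{-\zeta^\dagger M\zeta}=\det N\;e^{-a^\dagger MNa},$$
provided the integral converges. The tilted law is $\mathcal{CN}(Na,N\Sigma)$.

Put $N_2=(I+C_2M)^{-1}$ and $\hat N=(I+\hat CM)^{-1}$. Apply the formula first to $\zeta_2$. By (P2), apply it next to $\zeta_1$, with $mMN_2$ in place of $M$. Both integrals converge, since together they amount to the case $\Sigma=\hat C$.

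As $(I+mC_1MN_2)^{-1}=N_2^{-1}\hat N$, the reweighted field is $\hat N\zeta_0+\zeta_1'+\zeta_2'$, with covariances
$$\hat NC_0\hat N^\dagger,\qquad \hat NC_1N_2^\dagger=\frac{\hat N\hat C-N_2C_2}m,\qquad N_2C_2 .$$
These are the coefficients of $\mathbf 1,\mathbf P,\mathbf I$ in $(C^{-1}+M)^{-1}$. The expected logarithm of the normalizer is
$$\log\det N_2+\frac1m\log\det(N_2^{-1}\hat N)-\operatorname{tr}(M\hat NC_0)=-\tau\log\det(I+CM).\qquad∎$$

### A.3 Proposition 3.3

Put $\Lambda=\bar\lambda-R(-S)$ and $\Gamma=\gamma(S)=S^{-1}-R(-S)$. Lemma 3.1 gives
$$\beta Q[\lambda]=SR(-S),\qquad \beta Q[\lambda-\bar\lambda]=-S\Lambda,\qquad \beta Q[(\lambda-\bar\lambda)^2]=S\Lambda^2+\Lambda. \tag{10}$$
The first identity is the energy formula in (3).

**The reflection.** Choose a user and an eigenvalue independently and uniformly. Call the user's input $u$, its output $s$, and the eigenvalue $\lambda$. Place this user last, and write configurations as $(x,s)$.

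Up to a phase, the eigenvector of $\lambda$ is $(\omega\sin\theta,\cos\theta)$. Here $\omega$ is uniform on the unit sphere of $\mathbb C^{K-1}$, and $\cos^2\theta$ is an independent $\mathrm{Beta}(1,K-1)$ variable. Let $V$ be the reflection exchanging this eigenvector with the last basis vector. Then
$$J=V(J'\oplus\lambda)V,$$
where $J'$ is unitarily invariant, has the remaining eigenvalues, and is independent of $(\omega,\theta)$. Define the two fields
$$\xi=\omega^\dagger x,\qquad \eta=\omega^\dagger(J'-\bar\lambda)x .$$
Then $V(x,s)=(x+s'\omega,\,v)$, with $s'=s\sin\theta-(1+\cos\theta)\xi$ and $v=\xi\sin\theta+s\cos\theta$. Consequently
$$\Delta:=H(x,s)-x^\dagger J'x=2\operatorname{Re}\{s'^*(\eta+\bar\lambda\xi)\}+|s'|^2\,\omega^\dagger J'\omega+\lambda|v|^2. \tag{11}$$
Let $\langle\cdot\rangle'$ be the Gibbs average for $J'$, with $s$ drawn independently from $\nu_u$. The full Gibbs measure is its reweighting by $e^{-\beta\Delta}$, and $Z/Z'=\langle e^{-\beta\Delta}\rangle'$.

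**The limit.** As $K\to\infty$, we have $\cos\theta\to0$ and $\omega^\dagger J'\omega\to\bar\lambda$ in probability. Also $(u,\lambda)$ tends in law to $P_U\otimes\rho$. The expression (11) becomes
$$\Big((\lambda-\bar\lambda)|\xi|^2-2\operatorname{Re}\{\xi^*\eta\}\Big)+\Big(\bar\lambda|s|^2+2\operatorname{Re}\{s^*\eta\}\Big). \tag{12}$$

The reduced systems are admissible for any choice of user and eigenvalue. Moreover, $\omega$ is a normalized Gaussian vector independent of their samples. Hence, under $\mathbb E\langle\cdot\rangle'$, the overlaps and the values $(\xi^a,\eta^a)$ converge jointly in law to those of a field. By (10), its covariance is
$$C=\frac1\beta\begin{pmatrix}S&-S\Lambda\\-S\Lambda&S\Lambda^2+\Lambda\end{pmatrix}. \tag{13}$$

The first bracket of (12), multiplied by $\beta$, is the quadratic form of a matrix $M$, and
$$C^{-1}+M=\beta\begin{pmatrix}\Lambda+S^{-1}&1\\1&\Lambda^{-1}\end{pmatrix}+\beta\begin{pmatrix}\lambda-\bar\lambda&-1\\-1&0\end{pmatrix}=\beta\begin{pmatrix}\lambda+\Gamma&0\\0&\Lambda^{-1}\end{pmatrix}. \tag{14}$$
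Lemma 3.2 applies, since $\lambda+\gamma(t)>0$ and $R(-t)<\bar\lambda$. After this first reweighting, $\xi$ and $\eta$ are independent, with covariances $\beta^{-1}(\lambda+\Gamma)^{-1}$ and $\Lambda/\beta$. Since $\det(I+CM)=S(\lambda+\Gamma)$, the expected log normalizer, averaged over $\lambda$, is $-\tau\Theta(S)$.

By (1) and (2),
$$\frac\Lambda\beta=\frac{\bar\lambda-\varepsilon}\beta\,\mathbf I+g^2\mathbf P+f^2\mathbf 1 .$$
Write $\eta=-fz-gy_n+\eta_2$, and reweight by the second bracket of (12). Integrating out $\eta_2$ leaves the weight $e^{-\beta\ell(s)}$ for $s$, and hence the weight $X$ for a state. By (P2), one sample has the law $\tilde{\mathbb E}[\cdot]$, and the law of $\xi$ is unchanged. The total expected log normalizer is
$$\Psi=\frac1m\,\mathbb E_{u,z}\log\int X^mDy-\tau\Theta(S).$$

**Passage to the limit.** We must justify reweighting by the unbounded factor $e^{-\beta\Delta}$. The last coordinate of $J(x,s)$ is
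$$j=\sin\theta\,(\eta+\bar\lambda\xi+s'\omega^\dagger J'\omega)+\lambda v\cos\theta .$$
On the event $\cos\theta\le1/2$, it follows that
$$|\xi|\le c'(|s|+|v|),\qquad |\eta|\le c'(|s|+|v|+|j|).$$
The complementary event has probability $(3/4)^{K-1}$, and on it the fields are $O(\sqrt K)$. The user and eigenvalue were chosen uniformly, so
$$\mathbb E\langle|v|^2\rangle=\frac{\mathbb E\langle\|(x,s)\|^2\rangle}K,\qquad \mathbb E\langle|j|^2\rangle=\frac{\mathbb E\langle\|J(x,s)\|^2\rangle}K .$$
Thus $\xi$ and $\eta$ have bounded second moments under $\mathbb E\langle\cdot\rangle$.

Insert a continuous, compactly supported cutoff $0\le\kappa_r(\xi,\eta)\le1$, equal to one on the ball of radius $r$. With the cutoff, numerators and denominators of reweighted averages are $\langle\cdot\rangle'$-averages of bounded continuous functions. Their joint moments involve finitely many samples, so they converge jointly in law.

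The cutoff multiplies the normalizer by $\langle\kappa_r\rangle$, and $\mathbb E\langle1-\kappa_r\rangle\le c'/r^2$. The limiting normalizer is finite almost surely. Letting $r\to\infty$, we conclude that $\log(Z/Z')$ and all bounded continuous Gibbs averages converge in law to their counterparts above. This proves (4).

For the mean of $\log(Z/Z')$, Jensen's inequality and (11) give
$$-\beta\langle\Delta\rangle'\le\log\frac Z{Z'}\le-\beta\langle\Delta\rangle,\qquad |\Delta|\le c'(|s|+|\xi|)(|s|+|\xi|+|\eta|). \tag{15}$$
The lower bound is bounded in $L^2$. Under $\mathbb E\langle\cdot\rangle$, the variable $v$ tends in law to the reweighted $\xi$, whose second moment is
$$\beta^{-1}\tau\int(\lambda+\Gamma)^{-1}d\rho=\tau(Q)=\lim\mathbb E\langle|v|^2\rangle .$$
Hence $|v|^2$ is uniformly integrable. So is $|\xi|^2$, and so is $\Delta$ by the Cauchy–Schwarz inequality. Therefore $\mathbb E\log(Z/Z')\to\Psi$.

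**The free energy.** Remove users and eigenvalues one at a time, in independent random orders, and add the increments of $\mathbb E\log Z$. By (15), these increments are uniformly bounded. For any $\delta>0$, the subsystems of size at least $\delta K$ are admissible in probability, by the law of large numbers for sampling without replacement. Hence $K^{-1}\mathbb E\log Z\to\Psi$, which completes (3).

**The fixed point equations.** Since the user is uniform, averaging $s^as^{b*}$ over its choice gives the overlap of samples $a$ and $b$. Test this identity against continuous functions of that overlap, and pass to the limit. By (P2), the marks are independent of the new weights. We get
$$\tilde{\mathbb E}[|s|^2]=q+p+\frac\chi\beta,\qquad \tilde{\mathbb E}\,|[s]|^2=q+p,\qquad \mathbb E_{u,z}\big|\tilde{\mathbb E}([s]\mid u,z)\big|^2=q .$$
Gaussian integration by parts, in $y$ and in $z$, now yields
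$$\tilde{\mathbb E}[y^*s]=\beta g\Big(\frac\chi\beta+m(q+p)\Big),\qquad \tilde{\mathbb E}[z^*s]=\beta f\Big(\frac\chi\beta+m(q+p)-mq\Big).$$
In each expression, the first term comes from differentiating $[s]$ and the second from $X^m$. The term $-mq$ comes from the normalizer $\int X^mDy$. This is (5). ∎

### A.4 Proposition 4.1

Restrict the integral defining $Z$ to points within $\delta$ of a minimizer in each coordinate. This set has measure at least $c_\delta^K$. Together with $\log Z\le-\beta\langle H\rangle$, this gives
$$\mathbb EE_K\le\mathcal E_K\le\mathcal F_K\le\mathbb EE_K+c'\delta+\beta^{-1}\log(1/c_\delta). \tag{16}$$
So both limits in (3) tend, as $\beta\to\infty$, to $\lim_K\mathbb EE_K$. By (1), the first equals
$$\frac{\chi R(-\chi)}\beta+\frac{wR(-w)-\chi R(-\chi)}\mu+q\big(R(-w)-wR'(-w)\big),$$
which tends to (6).

An $L$-Lipschitz function on the unitary group, in the Hilbert–Schmidt metric, deviates from its mean by more than $t$ with probability at most $2e^{-c_0Kt^2/L^2}$ [15, Thm. 5.17]. The functions $E_K$ and $E_K(h)$ of $U$ have bounded Lipschitz constants. Hence $E_K\to\bar E$ in probability.

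The minimum of $\ell$ is a concave function of $fz+gy$. It is differentiable almost everywhere, so its minimizer is almost surely unique. Laplace's principle gives $X^m\to\gimel$ and $[G(u,s)]\to G(u,\hat x)$. Since $|\log X^m|\le c'(1+|y|+|z|)$, dominated convergence turns (5) into (7).

It remains to equate the two limits in (3). The definition of $\gamma$ gives $\Theta'(t)=1/t+t\gamma'(t)=tR'(-t)$. By (1), the free energy therefore tends to
$$\frac1\mu\Big(\int_\chi^wR(-t)\,dt-wR(-w)+\chi R(-\chi)\Big)+qwR'(-w)-\frac1\mu\,\mathbb E_{u,z}\log\int\gimel\,Dy .$$
Setting this equal to (6) and multiplying by $\mu$ gives (8). ∎

### A.5 Proposition 4.2

For every configuration $x$ and every $h$,
$$h\bar G(x)\le H(x)/K-E_K(h).$$
At a minimizer of $H$, let $K\to\infty$ and then $h\to0^\pm$. This shows that $\bar G(x)\to-E'(0)$ in probability.

Now average the same inequality under $\mathbb E\langle\cdot\rangle$. Let $K\to\infty$ and then $\beta\to\infty$. By (4) and (16),
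$$h\,\tilde{\mathbb E}_\infty G(u,\hat x)\le E(0)-E(h)$$
for small $h$ of either sign. Hence $\tilde{\mathbb E}_\infty G(u,\hat x)=-E'(0)$. ∎

## Appendix B: Unbounded Alphabets

Let the sets $\mathcal B_u$ be closed, let $\lambda_->0$, and take $G$ bounded. Choose $\nu_u$ with all moments finite and with
$$\nu_u\{|s-s_0|\le\delta\}\ge c_\delta e^{-|s_0|^2/c_\delta}\qquad(s_0\in\mathcal B_u).$$
Gaussian weights on a lattice or a quadrant qualify. Add to 1RSB($\beta$) the requirement that $K^{-1}\sum_k\mathbb E\langle|x_k|^8\rangle$ stay bounded. The results then hold with three changes to the proofs.

1. The moment bound makes $|s|^2$ and products of two overlaps uniformly integrable, and keeps the lower bound in (15) bounded in $L^2$. Include $s$ in the cutoff $\kappa_r$.

2. Since $\langle H\rangle\le\int H\prod_kd\nu_{u_k}\le c'K$ and $\lambda_->0$, we have $\langle\|x\|^2\rangle\le c'K$ in every subsystem. This keeps the increments uniformly bounded. Minimizers also satisfy $\|x\|^2\le c'K$, which suffices for (16), with new constants, and for the Lipschitz bounds.

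3. We have
$$e^{-c'(1+|y|+|z|)}\le X^m\le e^{\mu|fz+gy|^2/\varepsilon},\qquad \frac{\mu g^2}\varepsilon=1-\frac{R(-w)}{R(-\chi)}<1 .$$
So (P2) applies, and the tilted moments of $y$ grow polynomially in $|z|$. By Jensen's inequality, $e^{-\beta\ell(s)}\le X$ once $|s|\ge c'(1+|y|+|z|)$. Hence $[|s|^4]\le c_1(1+|y|+|z|)^4$. These bounds are uniform for large $\beta$. They justify the integrations by parts and the limit $\beta\to\infty$.

## References

[1] B. M. Zaidel, R. R. Müller, A. L. Moustakas and R. de Miguel, "Vector precoding for Gaussian MIMO broadcast channels: Impact of replica symmetry breaking," arXiv:1001.3790.

[2] B. M. Hochwald, C. B. Peel and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II," *IEEE Trans. Commun.* 53, 2005.

[3] R. R. Müller, D. Guo and A. L. Moustakas, "Vector precoding for wireless MIMO systems: A replica analysis," arXiv:0706.1169.

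[4] A. Guionnet and M. Maïda, "A Fourier view on the R-transform and related asymptotics of spherical integrals," *J. Funct. Anal.* 222, 2005.

[5] A. Bereyhi, M. A. Sedaghat, R. R. Müller and G. Fischer, "GLSE precoders for massive MIMO systems: Analysis and applications," arXiv:1808.01880.

[6] Z. Fan and Y. Wu, "The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings," *Probab. Theory Related Fields*, 2024.

[7] Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, "Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model," arXiv:2607.10102.

[8] OpenAI, "All-temperature pressure for orthogonally invariant Ising spin glasses," preprint, github.com/openai/math, September 2026.

[9] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[10] M. Aizenman, R. Sims and S. L. Starr, "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model," *Phys. Rev. B* 68, 2003.

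[11] F. Mezzadri, "How to generate random matrices from the classical compact groups," arXiv:math-ph/0609050.

[12] M. Mézard and G. Parisi, "The cavity method at zero temperature," *J. Stat. Phys.* 111, 2003.

[13] E. Bolthausen and A.-S. Sznitman, "On Ruelle's probability cascades and an abstract cavity method," *Comm. Math. Phys.* 197, 1998.

[14] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[15] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
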